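\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Co}[Th]{Corollary}
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathbb G_n}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic distributions for trimmed $U$-statistics\\
without non-degeneracy conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borovskikh and Weber [\textit{Bernoulli} \textbf{16} (2010) 1177--1190] found
the limit law, under the normalization $\sqrt n$, of a non-degenerate trimmed
$U$-statistic with an arbitrary kernel distribution. We remove the
non-degeneracy condition and raise the normalization from $\sqrt n$ to $n$.
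For every kernel and every underlying law, the L\'evy distance between $n$
times the statistic and an explicit functional of Gaussian chaos tends to
zero. The factor $n$ cannot be replaced by any sequence of larger order. A
second approximation covers degeneracy of every order, and also trimming
fractions that tend to zero. The new limits include mixtures of Gaussian
quadratic forms and laws with an extreme-value factor. For one kernel of
degree two, every probability law is a subsequential limit.
\end{abstract}

\section{Introduction and statement of results}

Stigler \cite{St} showed that a gap in the distribution at a trimming quantile
adds a one-sided normal term to the limit of the trimmed mean. Borovskikh and
Weber \cite{BW} proved the corresponding theorem for $U$-statistics whose
kernel values are trimmed. Their only assumption is that the Winsorized kernel
is non-degenerate. When it fails, as it does for many goodness-of-fit kernels
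under the null hypothesis, the limit at scale $n^{-1/2}$ may be zero. At finer
scales the statistic depends on the higher Hoeffding projections and on the
local shape of the quantile function, and these contributions can cancel. Here
we determine its distribution at all scales down to $1/n$ with no assumptions,
and show that the approximation stops at exactly that scale.

Throughout, $X_1,\ldots,X_n$ is a random sample from a law $F$ on a measurable
space $\mathsf X$, and $h:\mathsf X^m\to\R$ is a symmetric measurable kernel.
For a symmetric kernel $f$, write $U_n(f)$ for its average over the
$N=\binom nm$ subsets of the sample of size $m$, and
$Ef=Ef(X_1,\ldots,X_m)$. Put
\[
H(y)=EI\{h\le y\},\qquad H_n(y)=U_n(I\{h\le y\}),
\]
and let $Q=H^{-1}$ and $H_n^{-1}$ be the left-continuous inverses. For
$0<\alpha<\beta<1$ we study
\[
T_n=\int_\alpha^\beta H_n^{-1}(u)\,du
\qquad\text{as an estimator of}\qquad
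\theta=\int_\alpha^\beta Q(u)\,du .
\]
The trimmed $U$-statistic $U_{\alpha\beta}$ of \cite{BW} is the mean of the
kernel values with ranks $[\alpha N]+1,\ldots,[\beta N]$. Central sample
quantiles are bounded in probability, so
\begin{equation}\label{round}
(\beta-\alpha)U_{\alpha\beta}=T_n+O_P(n^{-m}).
\end{equation}

For $m=1$, the limit laws of trimmed sums were described by Cs\"org\H o,
Haeusler and Mason \cite{CHM}, Griffin and Pruitt \cite{GP} and Cheng
\cite{Ch}. For $m\ge2$, $T_n$ is a generalized $L$-statistic in the sense of
Serfling \cite{Se}. Under regularity conditions, normal approximations for
such statistics appear in Janssen \textit{et al.}\ \cite{JSV} and Helmers
\textit{et al.}\ \cite{HJS}, and Bahadur--Kiefer representations for
$U$-quantiles in Arcones \cite{Ar}. More recently, Gribkova, Wang and Zitikis
\cite{GWZ} linearized integrated quantiles for arbitrary estimators of $H$.
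They assume that $Q$ is continuous at the trimming points, and work at the
scale of $\sup|H_n-H|$. Untrimmed degenerate $U$-statistics converge to
multiple Wiener integrals, by Rubin and Vitale \cite{RV} and Dynkin and
Mandelbaum \cite{DM}. We know of no earlier result for trimmed $U$-statistics
that allows both degeneracy and an arbitrary $H$.

We need some notation. Let $x^\pm=\max(\pm x,0)$, and let $\|\cdot\|$ be the
$L^2$ norm. As in \cite{BW}, write $\xi_\gamma^-=Q(\gamma)$,
$\xi_\gamma^+=Q(\gamma+)$ and $\Delta\xi_\gamma=\xi_\gamma^+-\xi_\gamma^-$.
The Winsorized kernels are
\[
w_{a,b}=\min(\max(h,a),b)\quad(a\le b),\qquad w=w_{\xi_\alpha,\xi_\beta},
\quad\text{where }\xi_\alpha=\xi_\alpha^+,\ \xi_\beta=\xi_\beta^- .
\]
Ties are broken by the usual randomized probability transform. Attach to each
$X_i$ an independent uniform variable $V_i$, regarded from now on as part of
$X_i$, and put
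\[
\tilde h=H(h-)+\bigl(H(h)-H(h-)\bigr)\bigl((V_1+\cdots+V_m)\bmod1\bigr),
\qquad e_u=I\{\tilde h\le u\}.
\]
Then $\tilde h$ is uniform on $(0,1)$, and almost surely $h=Q(\tilde h)$ and
$I\{h\le y\}=e_{H(y)}$.

Let $\pi_kf=(\delta_{x_1}-F)\cdots(\delta_{x_k}-F)F^{m-k}f$ be the $k$th
Hoeffding projection. The \emph{rank} of a non-constant $f$ is the least
$k\ge1$ with $\pi_kf\ne0$. Let $W_k$ be the $k$-fold Wiener--It\^o integral
for an isonormal process on $L^2(F)$ that is independent of the sample,
normalized so that $EW_k(g)^2=k!\|g\|^2$ for symmetric $g$. Put
\[
Z_k(f)=\binom mkW_k(\pi_kf),\qquad
U_n^*(f)=Ef+\sum_{k=1}^mn^{-k/2}Z_k(f),\qquad H_n^*(y)=U_n^*(I\{h\le y\}).
\]
The processes $G_k(y)=Z_k(I\{h\le y\})$ are right-continuous in $L^2$, and we
use jointly measurable versions of them. Fix any interval $J=[y_0,y_1]$ with
$y_0<\xi_\alpha^-$ and $y_1>\xi_\beta^+$, and define
\begin{equation}\label{star}
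T_n^*=\theta+\int_J\bigl[K(H(y))-K(H_n^*(y))\bigr]\,dy,\qquad
K(u)=\min(\max(u,\alpha),\beta).
\end{equation}
The law of $T_n^*$ is not affected by the tie-breaking.

We write $d_K$ for the Kolmogorov distance between laws. The L\'evy distance
$d_L(A,B)$ is the infimum of the $\eps>0$ such that
$P(A\le x-\eps)-\eps\le P(B\le x)\le P(A\le x+\eps)+\eps$ for all $x$.

\begin{Th}\label{main}
For every $m$, $h$, $F$ and $0<\alpha<\beta<1$,
\[
d_L(nT_n,\,nT_n^*)\longrightarrow0 .
\]
Consequently, for any constants $b_n$ and $0<c_n=O(n)$, the variables
$c_n(T_n-b_n)$ converge in law along a subsequence if and only if
$c_n(T_n^*-b_n)$ do, and the limits agree. If $m\ge2$, the same holds with
$(\beta-\alpha)U_{\alpha\beta}$ in place of $T_n$.
\end{Th}

The choice $c_n=\sqrt n$ gives the following.

\begin{Co}\label{first}
For every $m$, $h$ and $F$,
\[
\sqrt n\bigl((\beta-\alpha)U_{\alpha\beta}-\theta\bigr)\dto
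Z_1(w)-\Delta\xi_\alpha Z_1(e_\alpha)^++\Delta\xi_\beta Z_1(e_\beta)^- .
\]
\end{Co}

When $\sigma_g^2=\|\pi_1w\|^2$ is positive, this is Theorem 1.1 of \cite{BW}.
(The centring of $U_{\alpha\beta}$ printed there should read
$\theta/(\beta-\alpha)$.) Theorem \ref{main} goes further whenever this limit
has an atom at zero, for it describes the mass inside the atom. Under a mild
condition it settles all normalizations at once.

\begin{Co}\label{kolm}
Let $m\ge2$. Suppose that for $a\in\{\xi_\alpha^-,\xi_\alpha^+\}$ and
$b\in\{\xi_\beta^-,\xi_\beta^+\}$ the integral operator with kernel
$\pi_2w_{a,b}$ has at least five non-zero eigenvalues, counted with
multiplicity. Then $d_K(T_n,T_n^*)\to0$.
\end{Co}

The first part of the next theorem shows that the factor $n$ in Theorem
\ref{main} is optimal. The second, an analogue of Doeblin's universal laws,
explains why the approximating law must depend on $n$: no restricted family of
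limits can cover the degenerate case.

\begin{Th}\label{sharp}
Let $m=2$.
\begin{itemize}
\item[(a)] If $c_n>0$ and $c_n/n$ is unbounded, there are $F$, $\alpha$,
$\beta$ and a bounded $h$ such that $d_L(c_nT_n,c_nT_n^*)\not\to0$.
\item[(b)] There are $F$, $\alpha$, $\beta$ and a bounded $h$ such that every
probability law on $\R$ is the weak limit of $n^{3/4}(T_n-\theta)$ along some
subsequence.
\end{itemize}
\end{Th}

Below the scale $1/n$, a few observations can determine the kernel values
next to a trimming point. Our last theorem takes this into account. For
$\gamma=\alpha,\beta$, put
\[
\Psi_\gamma(t)=\int_0^t\bigl(Q(\gamma+u)-\xi_\gamma\bigr)\,du,\qquad
\Psi_{n\gamma}(t)=\int_0^t\bigl(H_n^{-1}(U_n(e_\gamma)+u)-\xi_\gamma\bigr)\,du .
\]
These functions are non-negative and convex. They are set to $+\infty$ when
the argument of the quantile function leaves $[0,1]$, and
$\infty-\infty=\infty$. Let $r_0,r_\alpha,r_\beta$ be the ranks of
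$w,e_\alpha,e_\beta$, and put
\[
D_0^*=n^{-r_0/2}Z_{r_0}(w),\qquad
D_\gamma^*=-n^{-r_\gamma/2}Z_{r_\gamma}(e_\gamma),\qquad
\sigma_j^2=\Var D_j^*,\qquad\zeta_j=D_j^*/\sigma_j .
\]
Write $\zeta=(\zeta_0,\zeta_\alpha,\zeta_\beta)$. If $w$ is constant, all
terms and coordinates with index $0$ are dropped. Define
\[
A_n(s)=D_0^*+s\sigma_0+\Psi_{n\beta}(2^sD_\beta^*)
-\Psi_{n\alpha}(2^{-s}D_\alpha^*).
\]
This is non-decreasing in $s$, and the functions $\Psi_{n\gamma}$ are
independent of their arguments. We consider two settings.
\begin{itemize}
\item[(A)] $F,h,\alpha,\beta$ are fixed and arbitrary.
\item[(B)] $m$ is fixed, $F,h,\alpha,\beta$ may depend on $n$,
$\xi_\alpha<\xi_\beta$, and
\[
n\min\bigl\{\|\pi_1e_\alpha\|^2,\ \|\pi_1e_\beta\|^2,\
\|\pi_1w\|^2/(\xi_\beta-\xi_\alpha)^2\bigr\}\to\infty .
\]
\end{itemize}

\begin{Th}\label{all}
In either setting the following hold.
\begin{itemize}
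\item[(i)] For every $\eps>0$, uniformly in $x\in\R$,
\begin{equation}\label{sand}
P(A_n(\eps)\le x)-o(1)\le P(T_n-\theta\le x)\le P(A_n(-\eps)\le x)+o(1).
\end{equation}
\item[(ii)] Let $r_*$ be the least rank of the kernels $e_u$, $0<u<1$. If
$r_\gamma<2r_*$, and in particular if $r_\gamma=1$, then $\Psi_{n\gamma}$ may
be replaced by $\Psi_\gamma$ in \eqref{sand}.
\item[(iii)] Suppose, in (A), that $\zeta$ has a density or, in (B), that the
determinant of its covariance matrix is bounded away from zero. Then
\eqref{sand} holds with $\eps=0$, with or without the replacement in (ii).
\end{itemize}
\end{Th}

\begin{Co}\label{lim}
In either setting, let $r_\alpha,r_\beta<2r_*$ and $\zeta\dto\tau$; the latter
is automatic in (A). If $c_n>0$, $c_n\sigma_0\to c<\infty$ and
$c_n\Psi_\gamma(\sigma_\gamma z)\to\psi_\gamma(z)<\infty$ for all $z\in\R$ and
$\gamma=\alpha,\beta$, then
\[
c_n(T_n-\theta)\dto c\tau_0+\psi_\beta(\tau_\beta)-\psi_\alpha(\tau_\alpha).
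\]
\end{Co}

For $m=1$, the growth condition in (B) is equivalent to $n\alpha\to\infty$
and $n(1-\beta)\to\infty$, because
$\Var w\ge\frac14\min(\alpha,1-\beta)(\xi_\beta-\xi_\alpha)^2$. Corollary
\ref{lim} thus carries limits of the form found in \cite{CHM,GP} over to
$U$-statistics.

If the three terms of $A_n(0)$ cancel, the two bounds in \eqref{sand} need not
be close. Theorem \ref{main} resolves such cancellations down to the scale
$1/n$. We do not resolve them in general below that scale.

\begin{example}
Let $h(x_1,x_2)=x_1x_2$, let $F$ be any law on $\R$ symmetric about zero, and
let $\beta=1-\alpha$. Then $\theta=0$. For almost all $y$ we have
$H(-y)=1-H(y)$ and $G_1(-y)=-G_1(y)$, and also $K(1-u)=1-K(u)$. For a
symmetric $J$ it follows that $\int_J[K(H)-K(H+n^{-1/2}G_1)]\,dy=0$. The limit
in Corollary \ref{first} is therefore zero, and
\[
nT_n^*=n\int_J\bigl[K(H+n^{-1/2}G_1)-K(H+n^{-1/2}G_1+n^{-1}G_2)\bigr]\,dy .
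\]
If $\Delta\xi_\beta>0$, then $\pi_1e_\beta\ne0$. Otherwise, for $y$ inside the
gap, the nested sections of the symmetric set $\{|x_1x_2|>y\}$ would almost
all have the same measure. The set would then have measure $0$ or $1$ instead
of $2\alpha$. By dominated convergence, $nT_n^*\to Z_2(w_{-b,b})$, where
$b=\xi_\beta^-$ if $Z_1(e_\beta)>0$ and $b=\xi_\beta^+$ otherwise. When there
is a gap, $\pi_1e_\beta$ is even while $w_{-b,b}$ is odd in each argument, so
the sign is independent of the two quadratic forms. Hence $nT_n$ converges in
law to the equal mixture of the laws of $Z_2(w_{-b,b})$ for $b=\xi_\beta^-$
and $b=\xi_\beta^+$.
\end{example}

\begin{example}\label{ex2}
Let $X=(\omega,V)$, with $\omega$ a fair sign and $V$ an independent uniform
variable. For a non-decreasing $q:(0,1]\to(0,1]$ with $q(0+)=0$, put
\[
h=I\{\omega_1\ne\omega_2\}\,q(\min(V_1,V_2)),\qquad
\alpha=\tfrac14,\quad\beta=\tfrac12 .
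\]
Then $\theta=0$. With $\bar\omega_n=n^{-1/2}\sum\omega_i$, the number of
positive kernel values is $N/2+n(1-\bar\omega_n^2)/4$. If $\bar\omega_n^2<1$
and $n\ge4$, the smallest of them occurs at least $(n-\sqrt n)/2\ge n/4$
times. Therefore
\begin{equation}\label{exact}
T_n=\frac{(1-\bar\omega_n^2)^+}{2(n-1)}\,q\Bigl(\min_{i\le n}V_i\Bigr),
\qquad n\ge4 .
\end{equation}
For $q(v)=v^p$, $p>0$, we obtain
$n^{1+p}T_n\dto\frac12(1-Z^2)^+\mathcal E^p$, with $Z$ standard normal and
$\mathcal E$ an independent standard exponential variable. This limit is
unbounded, whereas replacing $\Psi_{n\beta}$ by $\Psi_\beta$ would give a
bounded one. Here $r_\beta=2r_*=2$, so the strict inequality in Theorem
\ref{all}(ii) cannot be relaxed.
\end{example}

\section{Proofs}

Theorem \ref{main} cannot be obtained by coupling the linear terms with
Gaussian ones, since a lattice sample mean cannot be coupled with a normal
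variable to within $o_P(1/n)$. Instead we linearize $T_n$ at random
Winsorizing levels, and compare the two laws conditionally on those levels.

Until the end of the proof of Theorem \ref{main}, statements apply to both the
\emph{empirical model} $(U_n,H_n,T_n)$ and the \emph{Gaussian model}
$(U_n^*,H_n^*,T_n^*)$, and we omit the stars. For a centred function $\psi$ on
$\mathsf X$, let $\G\psi$ be $n^{-1/2}\sum\psi(X_i)$ in the first model and
$W_1(\psi)$ in the second. Write
\[
U_n(f)=Ef+L_n(f)+R_n(f),\qquad L_n(f)=mn^{-1/2}\G\pi_1f .
\]
The letter $C$ denotes constants that do not depend on $n$, $y$ or $f$. For
bounded $f$, orthogonality of the projections and the usual fourth moment
bound give
\begin{equation}\label{mom}
EL_n(f)^2\le\frac{C\Var f}{n},\qquad ER_n(f)^2\le\frac{C\Var f}{n^2},\qquad
EL_n(f)^4\le\frac{C\|f\|_\infty^4}{n^2}.
\end{equation}
In the empirical model, integrating
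$H_n^{-1}(u)-Q(u)=\int(I\{u\le H(y)\}-I\{u\le H_n(y)\})\,dy$ over
$(\alpha,\beta)$ gives
\begin{equation}\label{K}
T_n-\theta=\int_J[K(H)-K(H_n)]\,dy
\end{equation}
on the event $\{H_n(y_0)<\alpha,\ H_n(y_1)>\beta\}$, whose probability tends
to one. In the Gaussian model, \eqref{K} is the definition. In both models,
Fubini's theorem and $w_{a,b}=b-\int_a^bI\{h\le y\}\,dy$ give, almost surely
for fixed $a\le b$,
\begin{equation}\label{fub}
L_n(w_{a,b})=-\int_a^bL_n(e_{H(y)})\,dy,\qquad
R_n(w_{a,b})=-\int_a^bR_n(e_{H(y)})\,dy .
\end{equation}

\begin{Lem}\label{anti}
Let $\gamma\in\{\alpha,\beta\}$ and $\pi_1e_\gamma\ne0$. For all $t\in\R$,
$u\ge0$, bounded $f$ and $n\ge2$,
\begin{align}
P(|t+L_n(e_\gamma)|\le u)&\le C(\sqrt n\,u+n^{-1/2}),\label{a1}\\
E\bigl[|L_n(f)|;\ |t+L_n(e_\gamma)|\le4|L_n(f)|\bigr]
&\le C\bigl(n^{-1/2}\Var f+n^{-1}\sqrt{\Var f}\bigr).\label{a2}
\end{align}
\end{Lem}

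\begin{proof}
Inequality \eqref{a1} follows from the Berry--Esseen theorem. For \eqref{a2},
write $L_n=L'+L''$ with $L'$ and $L''$ independent. In the empirical model use
the two halves of the sample, and in the Gaussian model use two copies with
half the covariance. Both parts satisfy \eqref{a1} and the first bound in
\eqref{mom}. The contribution of the event $\{|L'(f)|\ge|L''(f)|\}$ is at most
\[
2E\bigl[|L'(f)|;\ |t+L'(e_\gamma)+L''(e_\gamma)|\le8|L'(f)|\bigr]
\le CE\bigl[\sqrt n\,L'(f)^2+n^{-1/2}|L'(f)|\bigr],
\]
by conditioning on $L'$. The complementary event is treated in the same way.
\end{proof}

Let $\phi=(\phi_1,\ldots,\phi_d)$, $0\le d\le2$, be an orthonormal basis of
$\mathcal V=\operatorname{span}(\pi_1e_\alpha,\pi_1e_\beta)$. It is bounded
and centred. Put $S_n=\G\phi$, so that
$L_n(e_\gamma)=n^{-1/2}\ell_\gamma\cdot S_n$ for fixed vectors $\ell_\gamma$.
Let $\eta=n^{-1/3}$ and $\mathcal C=[-\frac12,\frac12)^d$. Partition $\R^d$
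into the cubes $z+\eta\mathcal C$, $z\in\eta\mathbb Z^d$; if $d=0$ there is a
single cube. Let $\hat S_n$ be the centre of the cube containing $S_n$, and
put
\[
\hat L_\gamma=n^{-1/2}\ell_\gamma\cdot\hat S_n,\qquad
\hat\xi_\gamma=Q(\gamma-\hat L_\gamma),\qquad
d_\gamma=\Delta\xi_\gamma I\{\ell_\gamma=0\},\qquad
\Omega_M=\{|\hat S_n|\le M\}.
\]
For fixed $M$ and large $n$, on $\Omega_M$ the levels
$\hat\xi_\alpha\le\hat\xi_\beta$ are well defined, lie in $J$ and take
finitely many values.

\begin{Lem}\label{lin}
For $\gamma=\alpha,\beta$ and fixed $M$, on $\Omega_M$,
\[
\int_J(H_n-\gamma)^+\,dy=\int_{\hat\xi_\gamma}^{y_1}(H_n-\gamma)\,dy
+d_\gamma R_n(e_\gamma)^-+o_P(1/n).
\]
\end{Lem}

\begin{proof}
Fix $y\in J$ and put $t=H(y)-\gamma$ and $u=t+\hat L_\gamma$. Then
$y\ge\hat\xi_\gamma$ if and only if $u\ge0$. Also $H_n(y)-\gamma=u+B$, where
$B=B_1+B_2+B_3$ and
\[
B_1=L_n(e_\gamma)-\hat L_\gamma,\qquad B_2=L_n(e_{H(y)}-e_\gamma),\qquad
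B_3=R_n(e_{H(y)}).
\]
The two integrals in the lemma differ by $\int_J\rho_n(y)\,dy$, where
\[
0\le\rho_n(y)=(u+B)^+-(u+B)I\{u\ge0\}\le|B|\,I\{|u|\le|B|\}.
\]
If $\ell_\gamma=0$ and $t=0$, then $\rho_n(y)=R_n(e_\gamma)^-$. Since
$\{y:H(y)=\gamma\}$ has length $\Delta\xi_\gamma$, this case produces the term
$d_\gamma R_n(e_\gamma)^-$.

Now suppose that $\ell_\gamma\ne0$ or $t\ne0$. Selecting the largest $|B_j|$
and using $t+L_n(e_\gamma)=u+B_1$, we get
\[
nE[\rho_n(y);\Omega_M]\le3(p_1+p_2+p_3),\qquad
p_j=nE\bigl[|B_j|;\ |t+L_n(e_\gamma)|\le4|B_j|,\ \Omega_M\bigr].
\]
By dominated convergence on $J$, it suffices to show that each $p_j$ is
bounded uniformly in $n$ and $y$, and tends to zero for fixed $y$.

If $\ell_\gamma=0$, then $B_1=0$. Otherwise $|B_1|\le Cn^{-5/6}$, and
\eqref{a1} gives $p_1\le Cn^{-1/6}$.

By \eqref{mom} and the Cauchy--Schwarz inequality,
$p_3\le CP(|t+L_n(e_\gamma)|\le4|B_3|)^{1/2}$. Since $B_3=O_P(1/n)$, this
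probability tends to zero. For $t\ne0$ this is clear, and for
$\ell_\gamma\ne0$ it follows from \eqref{a1}.

For $p_2$, note that $\Var(e_{H(y)}-e_\gamma)\le|t|$. In particular, $p_2=0$
if $t=0$. Let $t\ne0$. On $\Omega_M$ we have $|L_n(e_\gamma)|\le M'n^{-1/2}$
for a constant $M'$. If $\ell_\gamma=0$ or $|t|>2M'n^{-1/2}$, the event in
$p_2$ forces $|B_2|\ge|t|/8$, and so
\[
p_2\le n\min\bigl\{8|t|^{-1}EB_2^2,\ 8^3|t|^{-3}EB_2^4\bigr\}
\le C\min\{1,\ n^{-1}|t|^{-3}\}.
\]
For fixed $y$ this case applies for all large $n$, so $p_2\to0$. In the
remaining case $\ell_\gamma\ne0$ and $|t|\le2M'n^{-1/2}$, and \eqref{a2} gives
$p_2\le C(\sqrt n|t|+\sqrt{|t|})\le C$.
\end{proof}

The next lemma is a conditional central limit theorem. Its proof uses the
smoothing method of Stone \cite{Sto}. No non-lattice condition is needed,
because $\eta\sqrt n\to\infty$.

\begin{Lem}\label{local}
Let $f_n:\mathsf X\to\R^l$ be centred, with $\|f_n\|_\infty=o(\sqrt n)$, and
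put $Y_n=\G f_n$. Suppose that the covariance matrix of $(S_n,Y_n)$ converges
to that of a centred Gaussian vector $(S,Y)$. Let $z_n\to z$ in $\R^d$ and
$\tilde S_n=(S_n-z_n)/\eta$. Then
$P(\tilde S_n\in\mathcal C)\sim\eta^d\varphi_d(z)$, where $\varphi_d$ is the
standard normal density. Given $\tilde S_n\in\mathcal C$, the law of
$(\tilde S_n,Y_n)$ converges to the product of the uniform law on $\mathcal C$
and the law of $Y$ given $S=z$.
\end{Lem}

\begin{proof}
Lindeberg's theorem gives $(S_n,Y_n)\dto(S,Y)$, which settles the case $d=0$.
Let $d\ge1$. Call $\kappa$ admissible if it is continuous and integrable on
$\R^d$ and its Fourier transform $\hat\kappa$ has compact support. For such
$\kappa$ and fixed $u\in\R^l$,
\[
\eta^{-d}E\bigl[\kappa(\tilde S_n)\mathrm e^{iu\cdot Y_n}\bigr]
=(2\pi)^{-d}\int\hat\kappa(\eta t)\,\mathrm e^{-it\cdot z_n}\,
E\mathrm e^{it\cdot S_n+iu\cdot Y_n}\,dt .
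\]
On the support of the integrand $|t|\le C/\eta$, so
$n^{-1/2}|t\cdot\phi+u\cdot f_n|\le1$ for large $n$. A centred variable $B$
with $|B|\le1$ satisfies $|E\mathrm e^{iB}|\le\exp(-EB^2/3)$. Hence, in both
models,
\[
|E\mathrm e^{it\cdot S_n+iu\cdot Y_n}|
\le\exp\bigl(-\tfrac13\Var(t\cdot S_n+u\cdot Y_n)\bigr)\le C_u\exp(-|t|^2/6).
\]
Dominated convergence yields
\begin{equation}\label{four}
\eta^{-d}E\bigl[\kappa(\tilde S_n)\mathrm e^{iu\cdot Y_n}\bigr]\to
\varphi_d(z)\,E(\mathrm e^{iu\cdot Y}\mid S=z)\int\kappa .
\end{equation}

The indicator of a bounded interval lies between two admissible functions
whose integrals are arbitrarily close (Selberg's functions; see \cite{Va}).
Taking products, for each box $\mathcal B\subset\mathcal C$ we find admissible
$\kappa,\kappa'$ with $|I_{\mathcal B}-\kappa|\le\kappa'$ and $\int\kappa'$
arbitrarily small. Apply \eqref{four} to $\kappa$, and to $\kappa'$ with
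$u=0$. This shows that \eqref{four} also holds with $I_{\mathcal B}$ in place
of $\kappa$. The lemma follows from L\'evy's continuity theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Reduction.} Fix $M$ and write $a=\hat\xi_\alpha$, $b=\hat\xi_\beta$.
Let $a_0=\xi_\alpha^-$ if $\hat L_\alpha\ge0$ and $a_0=\xi_\alpha^+$
otherwise, and define $b_0$ likewise. On $\Omega_M$, the sum
$|a-a_0|+|b-b_0|$ is bounded by a non-random sequence tending to zero. By
\eqref{fub}, $|R_n(w_{a,b})-R_n(w_{a_0,b_0})|$ is then at most the integral of
$|R_n(e_{H(y)})|$ over a non-random set of measure $o(1)$. By \eqref{mom} this
is $o_P(1/n)$. Since $K(u)=\alpha+(u-\alpha)^+-(u-\beta)^+$, equations
\eqref{K} and \eqref{fub} and Lemma \ref{lin} give, on $\Omega_M$,
\begin{equation}\label{exp}
T_n-\theta=c(a,b)+L_n(w_{a,b})+\varrho_n+o_P(1/n),
\end{equation}
where
\begin{align*}
c(a,b)&=\int_{\xi_\alpha}^a(H-\alpha)\,dy-\int_{\xi_\beta}^b(H-\beta)\,dy,\\
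\varrho_n&=R_n(w_{a_0,b_0})-d_\alpha R_n(e_\alpha)^-+d_\beta R_n(e_\beta)^- .
\end{align*}

Only six fixed kernels $f$ occur in $\varrho_n$, and $\varrho_n=0$ if $m=1$.
For $m\ge2$, approximate each $\pi_2f$ in $L^2$ by a symmetric finite sum
$\sum c_{jk}\psi_j\otimes\psi_k$ with bounded centred $\psi_j$. In both
models, $nR_n(f)$ differs in $L^2$ from
\[
\binom m2\sum_{j,k}c_{jk}\bigl(\G\psi_j\,\G\psi_k-E\psi_j\psi_k\bigr)
\]
by at most $C$ times the approximation error, plus $o(1)$. So, given
$\delta>0$, there are a bounded centred vector function $\psi$ and continuous
functions $\Pi_{a_0,b_0}$, the same in both models, such that
\[
\limsup_nE|n\varrho_n-\Pi_{a_0,b_0}(\G\psi)|\le\delta .
\]
Put $\Lambda_n=nc(a,b)+nL_n(w_{a,b})+\Pi_{a_0,b_0}(\G\psi)$.

Fix $\eps>0$. Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on
$[\eps,\infty)$, and be linear in between. By \eqref{exp}, uniformly in $x$,
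\begin{equation}\label{red}
\bigl|E\chi(n(T_n-\theta)-x)-E[\chi(\Lambda_n-x);\Omega_M]\bigr|
\le P(\Omega_M^c)+\delta/\eps+o(1).
\end{equation}

\textbf{Comparison on a cube.} We claim that the values of
$E[\chi(\Lambda_n-x);\hat S_n=z]$ in the two models differ by $o(\eta^d)$,
uniformly in $x$ and in the centres $z$ with $|z|\le M$. It is enough to show
that, for any $x_n$ and any such centres $z_n$, every subsequence has a
further subsequence along which this holds. We may assume that $z_n\to z$ and
that the pair $(a_0,b_0)$ determined by $z_n$ is constant. On
$\{\hat S_n=z_n\}$ the levels $a,b$ equal non-random numbers $a_n,b_n$, which
tend to $a_0,b_0$. Decompose
\[
m\pi_1w_{a_n,b_n}=\lambda_n\cdot\phi+g_n,\quad g_n\perp\mathcal V,
\qquad\text{and put}\qquad
\nu_n=1+\sqrt n\,\eta|\lambda_n|+\sqrt n\|g_n\| .
\]
The functions $g_n$ converge in $L^\infty$ to some $g$. If $g=0$, then
$\|g_n\|_\infty\to0$, and otherwise $\nu_n\to\infty$. In either case
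$\|g_n\|_\infty/\nu_n\to0$. Along a subsequence, Lemma \ref{local} therefore
applies to $f_n=(\sqrt n\,g_n/\nu_n,\psi)$, and
\[
\nu_n\to\nu\in[1,\infty],\qquad\sqrt n\,\eta\lambda_n/\nu_n\to\lambda,\qquad
\sqrt n\|g_n\|/\nu_n\to\sigma .
\]
Let $Y_{n1}$ be the first coordinate of $Y_n=\G f_n$. On $\{\hat S_n=z_n\}$,
\[
\Lambda_n=\mu_n+\sqrt n\,\eta\lambda_n\cdot\tilde S_n+\nu_nY_{n1}
+\Pi_{a_0,b_0}(\G\psi),
\]
where the constant $\mu_n$ is the same in both models.

If $\nu<\infty$, the conditional laws of $\Lambda_n-\mu_n$ in the two models
have a common weak limit, so their bounded Lipschitz distance tends to zero.
If $\nu=\infty$, the conditional laws of $(\Lambda_n-\mu_n)/\nu_n$ both
converge to the law of $\lambda\cdot\tilde S+\sigma Z$. Here $\tilde S$ is
uniform on $\mathcal C$ and $Z$ is an independent standard normal variable,
because $Y_{n1}$ is uncorrelated with $S_n$. This law has no atoms, since
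$|\lambda|+\sigma=1$. By P\'olya's theorem, the Kolmogorov distance between
the two conditional laws tends to zero. In both cases the conditional
expectations of $\chi(\Lambda_n-x_n)$ differ by $o(1)$. The conditioning event
has probability $\eta^d(\varphi_d(z)+o(1))$ in each model, and the claim
follows.

\textbf{Conclusion.} Sum over the $O(\eta^{-d})$ centres, apply \eqref{red},
and let $\delta\to0$ and $M\to\infty$. We obtain
\[
\sup_x|E\chi(nT_n-x)-E\chi(nT_n^*-x)|\to0 .
\]
Hence $\limsup d_L(nT_n,nT_n^*)\le\eps$ for every $\eps>0$. The remaining
assertions follow from $d_L(cA+b,cB+b)\le\max(1,c)\,d_L(A,B)$, $c>0$, and from
\eqref{round}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{first}]
The function $\sqrt n[K(H)-K(H_n^*)]$ is dominated by $\sum_k|G_k|$, which is
almost surely integrable on $J$. It converges pointwise to
\[
-G_1I\{\alpha<H<\beta\}-G_1^+I\{H=\alpha\}+G_1^-I\{H=\beta\}.
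\]
By \eqref{fub}, the integral of this function is the stated limit. Now apply
Theorem \ref{main} and \eqref{round}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{kolm}]
Work in the Gaussian model. If $d_\alpha\ne0$, then $a_0=\xi_\alpha^-$. By
\eqref{fub}, the term $-d_\alpha R_n(e_\alpha)^-$ in $\varrho_n$ either
vanishes or has the effect of changing $a_0$ to $\xi_\alpha^+$. The same is
true at $\beta$. Thus, by \eqref{exp}, on $\Omega_M$ the variable
$n(T_n^*-\theta)$ is within $o_P(1)$ of one of the variables
\begin{equation}\label{corner}
nc(a,b)+\sqrt nZ_1(w_{a,b})+Z_2(w_{a',b'}),\qquad
a'\in\{\xi_\alpha^-,\xi_\alpha^+\},\quad b'\in\{\xi_\beta^-,\xi_\beta^+\}.
\end{equation}
A symmetric operator whose quadratic form vanishes on $\mathcal V^\perp$ has
range of dimension at most $2d\le4$. So for each $(a',b')$ there is a unit
vector $\psi\perp\mathcal V$ with
$\lambda=\langle\pi_2w_{a',b'},\psi\otimes\psi\rangle\ne0$. Condition on the
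restriction of the isonormal process to $\psi^\perp$. This fixes $\Omega_M$,
$a$ and $b$, and makes \eqref{corner} a quadratic polynomial in $W_1(\psi)$
with leading coefficient $\binom m2\lambda$. Such a polynomial falls in any
interval of length $\eps$ with probability at most $C\sqrt\eps$. Letting
$M\to\infty$, we get
\[
\limsup_n\sup_xP(|nT_n^*-x|\le\eps)\le C\sqrt\eps .
\]
Together with Theorem \ref{main}, this gives $d_K(T_n,T_n^*)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In both parts $X=(\omega,V)$ is as in Example \ref{ex2}, and $Z=W_1(\omega)$.

(a) Choose $4=n_0<n_1<\cdots$ so that $\rho_k=c_{n_k}/n_k$ satisfies
$\rho_1>1$ and $\rho_{k+1}\ge\rho_k^4$. In Example \ref{ex2}, take
$q(v)=q_k=\rho_k^{-1/2}$ for $4/n_k<v\le4/n_{k-1}$. Let $n=n_k\to\infty$. By
\eqref{exact}, $c_nT_n>1$ requires $\bar\omega_n^2<1$ and $\min V_i>4/n$.
Hence
\[
\limsup P(c_nT_n>1)\le\mathrm e^{-4}P(Z^2<1).
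\]
For $q_{k+1}\le y<q_k$ we have $I\{h\le y\}=\frac12(1+\omega_1\omega_2)+f_n$,
where
\[
f_n=I\{\omega_1\ne\omega_2,\ \min(V_1,V_2)\le4/n\}.
\]
Here $nEf_n\to4$, $\|\pi_2f_n\|\to0$ and
$\pi_1f_n=\frac12(1-4/n)(I\{V\le4/n\}-4/n)$. It follows that
\[
B_n=n\bigl(\tfrac12-H_n^*(y)\bigr)\dto\tfrac12(1-Z^2)-4-2Z',
\]
with $Z'$ standard normal and independent of $Z$. In this example the
integrand in \eqref{star} is non-negative. So, for large $k$,
\[
c_nT_n^*\ge\rho_k(q_k-q_{k+1})\min(n/4,B_n^+).
\]
Since $\rho_k(q_k-q_{k+1})\to\infty$, we get
$\liminf P(c_nT_n^*>2)\ge P(Z'<-2)P(Z^2<1)$. As
$P(Z'<-2)>0.022>\mathrm e^{-4}$, the L\'evy distance does not tend to zero.

(b) Let $\alpha=1/4$ and $\beta=3/4$. Let $\kappa$ be the piecewise linear
function on $[0,1]$ with values $0,\frac1{16},\frac1{16},-\frac1{16},
-\frac1{16},0$ at $0,\frac18,\frac38,\frac58,\frac78,1$. For
$j\in\{-2,0,2\}$, $F_j(u)=u+j\kappa(u)$ is a distribution function on $[0,1]$.
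The kernel
\[
h_0=F_{\omega_1+\omega_2}^{-1}\bigl((V_1+V_2)\bmod1\bigr)
\]
is uniformly distributed, and $\pi_1I\{h_0\le u\}=\kappa(u)\omega$.

Every law on $\R$ is the law of a measurable function of $Z$. We can therefore
choose smooth functions $p_k$, supported in $\{M_k^{-1}\le|z|\le M_k\}$ with
$M_k\to\infty$, such that every law is a subsequential limit of the laws of
$p_k(Z)$. Choose $n_k$ increasing so fast that
$\sum n_k^{-1/4}\int|p_k''|<\infty$ and the sets
$\{t:M_k^{-1}\le8\sqrt{n_k}|t|\le M_k\}$ are disjoint subsets of
$(-\frac18,\frac18)$. Put
\[
p(t)=\sum_kn_k^{-3/4}p_k(8\sqrt{n_k}\,t).
\]
Then $p(0)=0$, $p$ has compact support, and $p'$ is absolutely continuous.
Define $h=Q(h_0)$, where
\[
Q(u)=\int_0^u\bigl[(p'')^+(v-\beta)+(p'')^-(\alpha-v)\bigr]\,dv .
\]
Take $J$ to contain the range of $h$, and put $t=Z/(8\sqrt n)$. We have
$G_1(y)=2\kappa(H(y))Z$, and omitting $G_2$ from \eqref{star} causes an error
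$O_P(1/n)$. The substitution $y=Q(u)$ gives
\begin{align*}
T_n^*-\theta
&=\int_0^1\bigl[K(u)-K(u+16\kappa(u)t)\bigr]\,dQ(u)+O_P(1/n)\\
&=\int\bigl[(t-v)^+-(-v)^+\bigr]p''(v)\,dv+O_P(1/n)=p(t)+O_P(1/n).
\end{align*}
Hence $n_k^{3/4}(T_{n_k}^*-\theta)-p_k(Z)\to0$ in probability, and Theorem
\ref{main} completes the proof.
\end{proof}

We turn to Theorem \ref{all}. Put $D_0=U_n(w)-Ew$ and
$D_\gamma=\gamma-U_n(e_\gamma)$. Since $h\le\xi_\gamma$ when $e_\gamma=1$, and
$h\ge\xi_\gamma$ when $e_\gamma=0$,
\[
\int_0^\gamma H_n^{-1}(u)\,du
=\gamma\xi_\gamma-U_n((\xi_\gamma-h)^+)+\Psi_{n\gamma}(D_\gamma).
\]
Subtracting the population version, we obtain
\begin{equation}\label{id}
T_n-\theta=\Phi_n(\hat\zeta),\qquad
\Phi_n(z)=\sigma_0z_0+\Psi_{n\beta}(\sigma_\beta z_\beta)
-\Psi_{n\alpha}(\sigma_\alpha z_\alpha),
\end{equation}
where $\hat\zeta_j=D_j/\sigma_j$. This is the familiar Winsorizing
decomposition; compare \cite{BW,CHM,GWZ}. With
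$z^s=(z_0+s,2^{-s}z_\alpha,2^sz_\beta)$ we have $A_n(s)=\Phi_n(\zeta^s)$.

It remains to separate the random function $\Phi_n$ from its argument. The
phenomenon resembles the classical asymptotic independence of sums and
extremes \cite{CT}. We derive it from a bound on the effect of deleting one
observation.

\begin{Lem}\label{del}
Fix $x$, a point $z$ with $z_\alpha z_\beta\ne0$, and an interval
$[s_1,s_2]$ of length at most $1$. Let $\Theta$ be the length of
$\{s\in[s_1,s_2]:\Phi_n(z^s)\le x\}$. There are variables $\Theta_i$, not
depending on $X_i$, such that $\sum_{i=1}^n|\Theta-\Theta_i|\le4m$.
\end{Lem}

\begin{proof}
For $t>0$, $N\Psi_{n\gamma}(t)$ is the minimum of
$\sum_{\mathbf j}c_{\mathbf j}|h(X_{\mathbf j})-\xi_\gamma|$ over weights
$c_{\mathbf j}\in[0,1]$ with total $N|t|$, carried by the $m$-subsets
$\mathbf j$ with $e_\gamma(X_{\mathbf j})=0$. For $t<0$ the same is true with
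$e_\gamma(X_{\mathbf j})=1$. The minimum over the empty set is $\infty$.

Define $\Psi_{n\gamma}^{(i)}$ by requiring also that $c_{\mathbf j}=0$
whenever $i\in\mathbf j$, and define $\Phi_n^{(i)}$ and $\Theta_i$
accordingly. These do not depend on $X_i$. Moreover
$\Psi_{n\gamma}^{(i)}\ge\Psi_{n\gamma}$, and $\Phi_n^{(i)}(z^s)$ is
non-decreasing in $s$. Given $t$, take minimizing weights for
$\Psi_{n\gamma}(t)$, and let $p_i$ be the proportion of their total carried by
the subsets containing $i$. If $\Psi_{n\gamma}(t)=\infty$, put $p_i=0$. Then
\begin{equation}\label{pi}
\sum_ip_i\le m,\qquad\Psi_{n\gamma}^{(i)}((1-p_i)t)\le\Psi_{n\gamma}(t).
\end{equation}

Let $s_1\le s<s_1+\Theta$, so that $\Phi_n(z^s)\le x$. Apply \eqref{pi} with
$\gamma=\beta$ and $t=2^s\sigma_\beta z_\beta$. If $p_i<1$, we get
$\Phi_n^{(i)}(z^{s'})\le x$ for $s'=s+\log_2(1-p_i)$. In all cases, therefore,
\[
(s-s_1-\Theta_i)^+\le\min\{1,-\log_2(1-p_i)\}\le2p_i .
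\]
Sum over $i$ and let $s\uparrow s_1+\Theta$ to get
$\sum(\Theta-\Theta_i)^+\le2m$. Similarly, for $s_1+\Theta<s\le s_2$, apply
\eqref{pi} with $\gamma=\alpha$ and $t=2^{-s}\sigma_\alpha z_\alpha$. This
gives $\Phi_n^{(i)}(z^{s'})>x$ for $s'=s-\log_2(1-p_i)$, and hence
$\sum(\Theta_i-\Theta)^+\le2m$.
\end{proof}

\begin{Lem}\label{cov}
In either setting, let $\chi$ be a Lipschitz function with values in $[0,1]$,
and let $\Theta$ be as in Lemma \ref{del}. Then, uniformly in $x$,
\[
E[\chi(\hat\zeta)\Theta]=E\chi(\zeta)\,E\Theta+o(1).
\]
\end{Lem}

\begin{proof}
Let $\hat\zeta'$ be $\hat\zeta$ with $X_1$ replaced by an independent copy. We
first show that
\begin{equation}\label{two}
E\chi(\hat\zeta)-E\chi(\zeta)\to0,\qquad nE|\hat\zeta-\hat\zeta'|^4\to0 .
\end{equation}

In (A), the first statement follows from the theorem of \cite{DM,RV}: for
finitely many square-integrable kernels $f$, each with its own rank $r$, the
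variables $n^{r/2}(U_n(f)-Ef)$ converge jointly to $Z_r(f)$. For the second,
consider the terms containing $X_1$ in the $k$th Hoeffding component. Given
$X_1$, their sum is $O(1/n)$ times a $U$-statistic with a bounded canonical
kernel of degree $k-1$. In the fourth moment of that statistic every index
must occur at least twice, so its $L^4$ norm is $O(n^{-(k-1)/2})$. Only
$k\ge r$ occurs, and thus $E|\hat\zeta-\hat\zeta'|^4=O(n^{-2})$.

In (B), each of the three kernels $f$ satisfies
$(\sup f-\inf f)/(\sqrt n\|\pi_1f\|)\to0$. By \eqref{mom}, whose constants
depend only on $m$, the term $R_n(f)$ is negligible in $L^2$. Lindeberg's
theorem, applied along subsequences on which the covariance of $\zeta$
converges, gives the first statement. The same ratios bound the coordinates of
$\hat\zeta-\hat\zeta'$. The Hoeffding decomposition gives
$nE|\hat\zeta-\hat\zeta'|^2\le2mE|\hat\zeta|^2=O(1)$, and the second statement
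follows.

Let $\partial_i$ denote the $i$th martingale difference for the filtration of
the sample. Then $|\partial_i\Theta|\le1$ and
$E|\partial_i\Theta|\le2E|\Theta-\Theta_i|$, while
$E|\partial_i\chi(\hat\zeta)|^4\le CE|\hat\zeta-\hat\zeta'|^4$. Since
$|u|\le\delta+\delta^{-3}u^4$ for every $\delta>0$, Lemma \ref{del} gives
\[
|\operatorname{Cov}(\Theta,\chi(\hat\zeta))|
\le\sum_iE|\partial_i\Theta|\,|\partial_i\chi(\hat\zeta)|
\le8m\delta+C\delta^{-3}nE|\hat\zeta-\hat\zeta'|^4 .
\]
Use \eqref{two} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
(i) Let $0<\eps\le1$ and $\delta>0$. The marginal laws of $\zeta$ do not
depend on $n$. They have no atoms, because a non-zero multiple Wiener integral
has a density \cite{Sh}. By a partition of unity on a compact subset of
$\{z_\alpha z_\beta\ne0\}$, there are finitely many Lipschitz functions
$\chi_j\ge0$ and points $z_{(j)}$ with the following properties. First,
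$\sum\chi_j\le1$ and $E\sum\chi_j(\zeta)\ge1-\delta$. Second, on the support
of $\chi_j$,
\[
|z_0-z_{(j)0}|\le\eps,\qquad
2^{-\eps}\le z_\gamma/z_{(j)\gamma}\le2^{\eps}\quad(\gamma=\alpha,\beta).
\]
Let $\Theta^{(j)}$ be the variable of Lemma \ref{del} for the point $z_{(j)}$
and the interval $[-2\eps,-\eps]$. For $z$ in the support of $\chi_j$,
monotonicity gives
\[
I\{\Phi_n(z)\le x\}\le I\{\Phi_n(z_{(j)}^{-\eps})\le x\}
\le\frac{\Theta^{(j)}}\eps
\le I\{\Phi_n(z_{(j)}^{-2\eps})\le x\}\le I\{\Phi_n(z^{-3\eps})\le x\}.
\]
By \eqref{id}, \eqref{two}, Lemma \ref{cov} and the independence of $\zeta$
from the sample, uniformly in $x$,
\begin{align*}
P(T_n-\theta\le x)
&\le\eps^{-1}\sum_jE[\chi_j(\hat\zeta)\Theta^{(j)}]+\delta+o(1)\\
&=\eps^{-1}\sum_jE[\chi_j(\zeta)\Theta^{(j)}]+\delta+o(1)
\le P(A_n(-3\eps)\le x)+\delta+o(1).
\end{align*}
As $\delta$ and $\eps$ are arbitrary, this is the upper bound in \eqref{sand}.
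For the lower bound, apply the same argument to $\{\Phi_n(z)>x\}$, using the
interval $[\eps,2\eps]$ and the variables $1-\Theta^{(j)}/\eps$.

(ii) Fix $z>0$ and put $t=\sigma_\gamma z$. In both settings
$n^{r_*}t\to\infty$ and $t=o(\gamma(1-\gamma))$. In (B) the latter follows
from $\|\pi_1e_\gamma\|^2\le\gamma(1-\gamma)$. The process
$M_n(v)=U_n(e_{\gamma+v}-e_\gamma)$, $0\le v\le1-\gamma$, is non-decreasing,
with mean $v$ and variance at most $Cn^{-r_*}v$. Chebyshev's inequality on a
finite grid and monotonicity give $\sup_{v\le2t}|M_n(v)-v|=o_P(t)$. So, for
$0<\eps\le1$, with probability tending to one,
\[
(2^{-\eps}t-v)^+\le(t-M_n(v))^+\le(2^\eps t-v)^+\qquad\text{for all }v .
\]
Now
\[
\Psi_{n\gamma}(t)=\int_{\xi_\gamma}^\infty\bigl(t-M_n(H(y)-\gamma)\bigr)^+dy,
\qquad
\Psi_\gamma(t)=\int_{\xi_\gamma}^\infty\bigl(t-(H(y)-\gamma)\bigr)^+dy .
\]
Hence $\Psi_\gamma(2^{-\eps}t)\le\Psi_{n\gamma}(t)\le\Psi_\gamma(2^\eps t)$
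with probability tending to one. The case $z<0$ is symmetric. By independence
and dominated convergence, the same holds at $t=2^{\pm\eps}D_\gamma^*$. Let
$\bar A_n$ denote $A_n$ after the replacement. Then
$\bar A_n(-2\eps)\le A_n(-\eps)$ and $A_n(\eps)\le\bar A_n(2\eps)$ with
probability tending to one, which proves (ii).

(iii) Under the stated conditions, the total variation distance between the
laws of $\zeta^{\pm\eps}$ and $\zeta$ tends to zero with $\eps$, uniformly in
$n$. Condition on the sample and let $\eps\to0$ in \eqref{sand}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lim}]
Convex functions that converge pointwise to a finite limit converge locally
uniformly. After both replacements in Theorem \ref{all}(ii), $c_nA_n(s)$
therefore converges in law to
\[
c(\tau_0+s)+\psi_\beta(2^s\tau_\beta)-\psi_\alpha(2^{-s}\tau_\alpha).
\]
This expression is continuous in $s$. Let $\eps\to0$ in \eqref{sand}.
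\end{proof}

\begin{thebibliography}{99}
\bibitem{Ar} Arcones, M.A. (1996). The Bahadur--Kiefer representation for
$U$-quantiles. \textit{Ann. Statist.} \textbf{24} 1400--1422.

\bibitem{BW} Borovskikh, Yu.V. and Weber, N.C. (2010). Asymptotic
distributions for a class of generalized $L$-statistics. \textit{Bernoulli}
\textbf{16} 1177--1190.

\bibitem{Ch} Cheng, S. (1992). A complete solution for weak convergence of
heavily trimmed sums. \textit{Sci. China Ser. A} \textbf{35} 641--656.

\bibitem{CT} Chow, T.L. and Teugels, J.L. (1979). The sum and the maximum of
i.i.d.\ random variables. In \textit{Proc. Second Prague Symposium on
Asymptotic Statistics} 81--92. North-Holland.

\bibitem{CHM} Cs\"org\H o, S., Haeusler, E. and Mason, D.M. (1988). The
asymptotic distribution of trimmed sums. \textit{Ann. Probab.} \textbf{16}
672--699.

\bibitem{DM} Dynkin, E.B. and Mandelbaum, A. (1983). Symmetric statistics,
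Poisson point processes, and multiple Wiener integrals. \textit{Ann. Statist.}
\textbf{11} 739--745.

\bibitem{GWZ} Gribkova, N.V., Wang, M. and Zitikis, R. (2025). Fundamentals of
non-parametric statistical inference for integrated quantiles.
arXiv:2501.17722.

\bibitem{GP} Griffin, P.S. and Pruitt, W.E. (1989). Asymptotic normality and
subsequential limits of trimmed sums. \textit{Ann. Probab.} \textbf{17}
1186--1219.

\bibitem{HJS} Helmers, R., Janssen, P. and Serfling, R. (1990). Berry--Esseen
and bootstrap results for generalized $L$-statistics. \textit{Scand. J.
Statist.} \textbf{17} 65--77.

\bibitem{JSV} Janssen, P., Serfling, R. and Veraverbeke, N. (1984). Asymptotic
normality for a general class of statistical functions and applications to
measures of spread. \textit{Ann. Statist.} \textbf{12} 1369--1379.

\bibitem{RV} Rubin, H. and Vitale, R.A. (1980). Asymptotic distribution of
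symmetric statistics. \textit{Ann. Statist.} \textbf{8} 165--170.

\bibitem{Se} Serfling, R.J. (1984). Generalized $L$-, $M$-, and
$R$-statistics. \textit{Ann. Statist.} \textbf{12} 76--86.

\bibitem{Sh} Shigekawa, I. (1980). Derivatives of Wiener functionals and
absolute continuity of induced measures. \textit{J. Math. Kyoto Univ.}
\textbf{20} 263--289.

\bibitem{St} Stigler, S.M. (1973). The asymptotic distribution of the trimmed
mean. \textit{Ann. Statist.} \textbf{1} 472--477.

\bibitem{Sto} Stone, C. (1965). A local limit theorem for nonlattice
multi-dimensional distribution functions. \textit{Ann. Math. Statist.}
\textbf{36} 546--551.

\bibitem{Va} Vaaler, J.D. (1985). Some extremal functions in Fourier analysis.
\textit{Bull. Amer. Math. Soc.} \textbf{12} 183--216.
\end{thebibliography}

\end{document}
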